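# Identifying the Joint Distribution of Separately Observed Mediators and Outcome under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a mediator and an outcome are recorded in different studies, shared instrumental variables (IVs) can identify mean natural effects. The known IV argument for recovering their joint distribution, however, fails under unmeasured confounding. We show that nonlinearity restores identification. Our model has additive errors with unrestricted dependence, IVs that shift the structural equations, any number of mediators, and an unknown causal graph that may contain feedback. Under a stability condition and a tail condition, we find the identified set exactly, for every pattern of measurement in which interacting variables share a study. The structural functions are always identified, with no completeness condition. The joint distribution is identified for every error law if and only if an explicit matrix has no zero column at some point. In acyclic models with additive edges, this says that one study must contain all the variables that have no nonlinear effect on another variable. Hence, if every mediator acts nonlinearly, the joint law of all factual and counterfactual variables is identified even when each variable is measured in a different study. We also give finite-sample confidence sets and a consistent test for unmeasured confounding, and show that the joint distribution remains identified when the IVs have unknown linear direct effects.

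## 1 Introduction

Mediation analysis asks how much of the effect of an exposure $T$ on an outcome $Y$ travels through intermediate variables. In integrative genomics, the variables along a pathway are seldom recorded on the same people. Gene expression comes from one cohort, protein levels from a second and disease from a third, with only the genotypes in common.

Li and Wang (2026) showed that IVs shared by a mediator sample and an outcome sample identify the mean natural direct and indirect effects, even with an unmeasured confounder $U$ of the mediator $M$ and the outcome. Their argument avoids the joint distribution of $(M,Y)$. As they point out, completeness yields that distribution when $U$ is absent, but the reasoning breaks down when $U$ is present. They also note that the missing joint distribution makes confounding hard to diagnose.

Much depends on this distribution. It tells us whether confounding is present and how strong it is. It is needed for effects among people with a given outcome, and for propagating an intervention through nonlinear mediators from different studies. Behind these tasks lies a general question: which variables have to be measured together?

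### 1.1 Contribution

We answer this question for structural equations with additive errors and shift IVs. The simplest case is
$$M=a(Z)+\varepsilon_1,\qquad Y=\nu(M)+\varepsilon_2,$$
where $\varepsilon_1$ and $\varepsilon_2$ are arbitrarily dependent, one source records $(Z,M)$, and another records $(Z,Y)$. If $\nu$ is linear with slope $\beta$, the data reveal only the laws of $\varepsilon_1$ and $\beta\varepsilon_1+\varepsilon_2$. If $\nu$ bends, the IV moves the population along the curve, and the outcome sample views the error distribution from many directions. We prove that any nonlinearity satisfying a tail condition determines the whole distribution.

For general systems, we identify the structural functions (Theorem 1) and characterize exactly what is identified about the errors (Theorem 2). The characterization becomes a graphical criterion when the edges are additive (Theorem 3). It yields the joint law of nested and path-specific counterfactuals (Theorem 4) and a test for unmeasured confounding (Theorem 5). Theorem 6 treats invalid IVs and nonseparable equations.

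Our model and that of Li and Wang are not nested. They leave the mediator equation unrestricted and require additivity of the outcome equation only in mean. We require shift IVs with continuous variation and additive errors, but allow feedback and any number of sources, and assume no completeness. This paper is theoretical, and we do not derive convergence rates.

### 1.2 Related Work

Recovering a joint law from separate samples is the statistical matching problem. The classical options are to assume a conditional independence or to report bounds (Cross and Manski, 2002; Ridder and Moffitt, 2007). Two-sample IV methods (Angrist and Krueger, 1992; Schur et al., 2026) and network Mendelian randomization (Burgess et al., 2015) allow confounding but target structural coefficients. Liu and Ghassami (2026) separate the treatment from the outcome while observing the mediator in both sources.

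With jointly observed variables, shifts are known to identify nonparametric simultaneous equations (Matzkin, 2008; Berry and Haile, 2018) and linear cyclic models (Rothenhäusler et al., 2015). Nonlinearity identifies acyclic additive models when the errors are independent and the variables are jointly observed (Bühlmann et al., 2014).

The idea of recovering a law from its projections goes back to Cramér and Wold. It underlies work on random coefficients (Beran and Hall, 1992) and on ensemble observability of linear systems (Zeng et al., 2016). There the projections are known and linear, whereas ours are unknown and curved. The use of Wiener's Tauberian theorem for location families is also classical (Mattner, 1993). We know of no earlier exact characterization of the joint law from separately observed, confounded variables in nonlinear systems.

### 1.3 Notation and Setup

Let $V=(M_1,\dots,M_{k-1},Y)$ with $k\ge2$, and write $[k]=\{1,\dots,k\}$. The exposure is $T\in\{0,1\}$, and we call $\{T=t\}$ arm $t$. The source indicator $S$ takes finitely many values. Source $s$ records the subvector $V_{B_s}$, where the nonempty sets $B_s$ cover $[k]$. The observed unit is $O=(S,T,Z,V_{B_S})$. Baseline covariates are suppressed, since the identification results can be applied conditionally on them.

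The structural model is
$$V=a(T,Z)+f(T,V)+\varepsilon. \tag{1}$$
Unmeasured confounding appears as dependence among the components of $\varepsilon$. A *structure* is a triple $\theta=(a,f,Q)$, where $Q$ is the law of $\varepsilon$. Two structures satisfying the maintained assumptions are *equivalent* if they give the same law of $O$. A quantity is *identified* if it is the same for all structures equivalent to the true one.

Let $V(t)$ solve (1) with $T=t$. For a set $\mathcal M$ of mediators, the nested counterfactual $Y(t,M_{\mathcal M}(t'))$ is obtained by fixing $V_{\mathcal M}$ at $V_{\mathcal M}(t')$ and solving the other equations with $T=t$. In acyclic models, path-specific counterfactuals are defined by recursive substitution (Avin et al., 2005).

We write $e_i$ for the $i$th unit vector, $x^+=\max(x,0)$, and $\nabla f$ for the Jacobian in $v$.

## 2 Identification Using IVs

The following assumptions and conditions are maintained in Sections 2–4.

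**Assumption 1 (Exogeneity and alignment).** The error $\varepsilon$ is integrable, has mean zero, and is independent of $(S,T,Z)$. Every value of $(S,T)$ has positive probability.

**Assumption 2 (Shift IVs).** For a known set $\mathcal I\subseteq[k]$, the function $f(t,v)$ depends on $v$ only through $v_{\mathcal I}$. Given any value of $(S,T)$, the vector $Z=(Z_j)_{j\in\mathcal I}$ has the same product support $\prod_j\mathcal Z_j$. For $j\in\mathcal I$, $a_j(t,z)$ is a continuous function of $z_j$ alone. For $j\notin\mathcal I$, it is free of $z$. In addition, one of the following is maintained:

- (a) each $a_j(t,\cdot)$, $j\in\mathcal I$, has range $\mathbb R$; or
- (b) each of these ranges contains an open interval, and $\varepsilon$ is the sum of an $N(0,\varsigma^2I)$ vector, with $\varsigma>0$ unknown, and an arbitrary independent vector.

Thus each variable that may affect another has an IV, such as a genetic score. The outcome needs none unless it feeds back. Under (b), the IVs may have an arbitrarily short range.

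**Assumption 3 (Interacting variables share a source).** We have $f(t,v)=\sum_s f^s(t,v_{B_s})$ for Lipschitz functions $f^s$.

This restricts only interactions among the arguments of an equation. It does not require a cause and its effect to share a source. It holds for every measurement pattern when the *edges are additive*, meaning that
$$f_j(t,v)=\sum_i f_{ji}(t,v_i),\qquad f_{ji}(t,0)=0.$$
Exposure–mediator interactions are unrestricted.

**Condition 1 (Stability).** Each $f(t,\cdot)$ is $C^k$ with $f(t,0)=0$. Moreover, $|\partial_i f_j|\le L_{ji}$ for a matrix $L$ with zero diagonal and spectral radius less than one.

**Condition 2 (Settling slopes).** There are matrices $\beta_t$ and constants $K,\kappa>0$ such that
$$|\partial_i f_j(t,v)-\beta_{t,ji}|\le Ke^{-\kappa v_i}\quad\text{for all } i,j,t,v.$$

None of these constants or matrices needs to be known. Condition 1 makes the solution of (1) unique. In an acyclic model, the spectral requirement is automatic once the slopes are bounded.

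Condition 2 concerns only one tail of each argument. It allows linear, logistic and softplus edges, and any smooth edge that is eventually linear. It excludes perpetual oscillation, but does not restrict the shape of $f$ on a bounded set.

**Theorem 1 (Identification of the structural functions).** *The functions $a$ and $f$, and hence the causal graph, are identified.*

No completeness condition appears, and the characteristic function of $\varepsilon$ may have zeros. To describe what is learned about $Q$, define
$$\eta^t=(I-\beta_t)^{-1}\varepsilon,\qquad R_t(v)=\{I-\nabla f(t,v)\}^{-1}(I-\beta_t).$$
In arm $t$, $R_t(v)$ is the derivative of $V$ with respect to $\eta^t$. It is the identity matrix when the system is linear.

We say that source $s$ **links** a set $A\subseteq[k]$ in arm $t$ if, at some $v$, the $B_s\times A$ submatrix of $R_t(v)$ has no zero column. In words, the measured variables respond to all the errors in $A$ at the same point. By Theorem 1, the linked sets are identified.

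**Theorem 2 (The identified set).** *A structure $(\tilde a,\tilde f,\tilde Q)$ is equivalent to $(a,f,Q)$ if and only if $(\tilde a,\tilde f)=(a,f)$ and $\eta^t_A$ has the same law under $\tilde Q$ and $Q$ whenever some source links $A$ in arm $t$. Consequently:*

1. *If some source links $[k]$ in some arm, then $Q$ and the joint law of $V$ given $(T,Z)$ are identified.*
2. *Otherwise, that joint law is not identified whenever $Q$ has a density bounded away from zero on some ball.*

Whether a set is linked does not depend on $Q$, so the strength and form of confounding play no part in the criterion. In the second case, sharp bounds on any causal quantity are obtained by optimizing over the admissible laws with the stated marginals.

For additive edges, linking can be read from a graph. Put
$$g(t,v)=(I-\beta_t)^{-1}\{f(t,v)-\beta_tv\}, \tag{2}$$
which then has the form $g_j=\sum_i g_{ji}(t,v_i)$ with $g_{ji}(t,0)=0$. For $i\ne j$, draw $i\Rightarrow j$ if $g_{ji}(t,\cdot)\not\equiv0$. Let $\mathrm{cl}_t(B)$ consist of $B$ and its ancestors in this graph.

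**Theorem 3 (Graphical criterion).** *Suppose the edges are additive.*

1. *Source $s$ links $A$ in arm $t$ if and only if $A\subseteq\mathrm{cl}_t(B_s)$. The joint law of $V_{\mathrm{cl}_t(B_s)}$ given $T=t$ and $Z$ is identified.*
2. *If the causal graph is acyclic, source $s$ links $[k]$ in arm $t$ if and only if every variable outside $B_s$ has a nonlinear outgoing edge in that arm.*

Three cases illustrate the criterion, with each variable measured in its own source.

- **One mediator.** The outcome row of $R_t$ is $(\nu_t'(m)-\nu_t'(\infty),\,1)$. Full linking holds exactly when the mediator's effect $\nu_t$ is nonlinear in some arm.
- **Reverse causation.** If $M$ and $Y$ affect each other, full linking holds exactly when at least one of the two effects is nonlinear in some arm.
- **A chain $M_1\to M_2\to Y$.** If both edges are nonlinear, the three-way law is identified. If only the first is, the laws of $(M_1,M_2)$ and $(M_1,Y)$ are identified but the three-way law generally is not. Measuring $M_2$ with $Y$ closes the gap.

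**Theorem 4 (Identification of mediation effects).**

1. *If some source links $[k]$ in some arm, then the joint law of $V$ and all nested counterfactuals is identified in every source population. In acyclic models, this extends to all path-specific counterfactuals.*
2. *Suppose the edges are additive and source $s$ records $Y$. Suppose also that, for some $t$, each mediator outside $\mathrm{cl}_t(B_s)$ has only linear outgoing edges, with the same slopes in both arms. Then the joint law of all the counterfactual outcomes in part 1 is identified.*

Theorem 4 covers quantile effects, the distribution of individual indirect effects, and indirect effects among people with a given outcome. It also covers paths with a recanting witness.

Part 2 shows that linear mediators can hide the joint law without hiding the mediation effects. Consider acyclic models with additive edges that do not depend on $t$, in which every mediator is an ancestor of $Y$. There the hypothesis of part 2 can fail only through exact cancellation between different paths (Supplementary Section S4). In particular, it holds for every such chain.

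**Remark 1.** The cross-world conclusions use the fact that (1) has the same error in both arms. Theorem 1 and the within-arm conclusions of Theorems 2 and 3 do not, because their proofs treat one arm at a time. A confounded continuous exposure with its own IV can be included as a component of $V$.

## 3 Methods

Theorems 1 and 2 follow from one uniqueness principle. Fix an arm and drop $t$. Let $\Phi$ be the inverse of $v\mapsto v-g(v)$, with $g$ as in (2). Then
$$V=\Phi(u+\eta),\qquad u=(I-\beta)^{-1}a(Z).$$
A source measuring $B$ therefore reveals convolutions of the law of $\eta$ with the functions $F\circ\Phi_B$.

Write $\Delta_i^\tau W(u)=W(u+\tau e_i)-W(u)$. For $\tau\in\mathbb R^k$, put $\Delta_A^\tau=\prod_{i\in A}\Delta_i^{\tau_i}$, with $\Delta^\tau_\emptyset$ the identity. Define
$$\mathcal K(W)=\{A\subseteq[k]:\Delta_A^\tau W\not\equiv0\text{ for some }\tau\}.$$
Call a bounded continuous function $W$ *settled* if, for some $\kappa>0$ and every $i$ and $\tau\in\mathbb R$, there is a constant $K_\tau$ with
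$$|\Delta_i^\tau W(u)|\le K_\tau e^{-\kappa\Phi_i(u)}\quad\text{for all }u.$$
For a finite signed measure $\sigma$ on $\mathbb R^k$, let $\sigma_A$ be its marginal on the coordinates in $A$, and let $\sigma_\emptyset$ be its total mass.

**Lemma 1 (Uniqueness principle).** *Let $W$ be settled. Then $\int W(u+x)\,\sigma(dx)=0$ for all $u$ if and only if $\sigma_A=0$ for every $A\in\mathcal K(W)$.*

The idea is that a highest-order nonzero difference of $W$ decays exponentially away from a pointed cone. Its Fourier transform is then the boundary value of a holomorphic function and cannot vanish on a ball.

The next two examples show that neither Condition 2 nor Assumption 3 can simply be dropped.

**Example 1 (Oscillation).** Let $M=Z+\varepsilon_1$ and $Y=\sin M+\varepsilon_2$. Take $\varepsilon$ uniform on the two points $\pm(\pi,1)$, or alternatively on $\pm(\pi,-1)$. In both cases, $M=Z\pm\pi$ and $Y=-\sin Z\pm1$ with equal probabilities. Yet the correlation of $M$ and $Y$ given $Z$ is $1$ in the first case and $-1$ in the second.

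**Example 2 (Interaction across sources).** Let $p_\rho$ be the standard bivariate normal density with correlation $\rho\ne0$. Let $\chi_\rho$ be the uniform density on $\{(m,y):0<y<p_\rho(m)\}\subset\mathbb R^3$. Up to centering constants, consider
$$M=Z+(\varepsilon_1,\varepsilon_2),\qquad Y=p_\rho(M)+\varepsilon_3,\qquad \varepsilon\sim\chi_{-\rho},$$
with $M_1$, $M_2$ and $Y$ in three sources. Each $M_i$ given $Z$ is $N(Z_i,1)$. Since $\chi_{-\rho}$ is symmetric in $m$,
$$P(Y>y\mid Z=z)=P(\varepsilon_3>y)+(\chi_\rho*\chi_{-\rho})(z,y).$$
Both terms are unchanged when $\rho$ is replaced by $-\rho$. The two structures give the same data, although $\partial_1p_\rho(0,1)$ changes sign.

## 4 Estimation and Asymptotic Properties

Suppose we observe $n$ independent copies of $O$, with empirical mean $\mathbb P_n$. Let $\Theta$ be a set of structures that contains the truth and has a common matrix $L$. Assume that $\Theta$ is compact in a metric for locally uniform convergence of $(a,f)$ and weak convergence of $Q$.

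Let $\varphi_\theta(\cdot\mid s,t,z)$ be the conditional characteristic function of $V_{B_s}$ under $\theta$. Following the integrated moment idea of Bierens (1982), define
$$d_n(\theta)^2=\sum_{s,t}\int\Big|\mathbb P_n\Big[1(S=s,T=t)\,e^{\mathrm i\omega_1^\top Z}\big\{e^{\mathrm i\omega_2^\top V_{B_s}}-\varphi_\theta(\omega_2\mid s,t,Z)\big\}\Big]\Big|^2dN(\omega_1,\omega_2),$$
where $N$ is the standard normal law. Let $\hat\theta$ minimize $d_n$ over $\Theta$, and put
$$\hat\Theta=\big\{\theta\in\Theta:\sqrt n\,d_n(\theta)\le1+\sqrt{8\log(1/\alpha)}\big\}.$$
Let $\Theta_0\subseteq\Theta$ be the set of structures equivalent to the truth, as described by Theorem 2.

**Theorem 5 (Coverage, consistency and a test for confounding).**

1. *For every $n$, $P(\Theta_0\subseteq\hat\Theta)\ge1-\alpha$.*
2. *Almost surely, $\sup_{\theta\in\hat\Theta\cup\{\hat\theta\}}\mathrm{dist}(\theta,\Theta_0)\to0$.*
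3. *Reject the hypothesis of mutually independent errors if no structure in $\hat\Theta$ satisfies it. This test has level $\alpha$. If $[k]$ is linked, then $\hat\theta$ is consistent and the test has power tending to one whenever the errors are dependent.*

The problem is a deconvolution, and we expect slow convergence when the nonlinearity is mild or the IVs have a short range.

## 5 Extension: invalid IVs and nonseparable equations

So far, each IV enters only one equation. When the IVs act linearly, this exclusion restriction is unnecessary for the joint distribution.

**Theorem 6 (Identification without exclusion restrictions).** *Keep Assumptions 1 and 3 and Conditions 1 and 2, but allow $L$ to have a nonzero diagonal. Replace Assumption 2 by the following: $f$ depends on $v$ only through $v_{\mathcal I}$; $Z$ has support $\mathbb R^p$ in every source and arm; and $a(t,z)=a_{0,t}+\Gamma_tz$, where the rows of $\Gamma_t$ indexed by $\mathcal I$ are linearly independent.*

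1. *The function $g$, the linked sets, and the law of $\eta^t_A$ for each $A$ linked in arm $t$ are identified. If $[k]$ is linked in arm $t$, the joint law of $V$ given $T=t$ and $Z$ is identified.*
2. *If it is known that $\Gamma_t=I$, then $a$ and $f$ are identified as well.*

In part 1, every IV may affect every variable directly, including the outcome. Part 2 covers equations such as $\Lambda(Y)=\nu(M)+Z_k+\varepsilon_k$, where $\Lambda$ is unknown and $f_k(m,y)=\nu(m)+y-\Lambda(y)$ satisfies the conditions. For nonlinear $\Lambda$, the confounder generally modifies the effect of $M$, which the no-interaction assumption of Li and Wang (2026) excludes.

**Remark 2 (Binary outcomes).** Suppose $V_k$ is a liability that affects no variable, and only $1(V_k>0)$ is recorded. Suppose also that $a_k(t,z)=z_k+a_{0,t}$, where $Z_k$ has support $\mathbb R$ and enters no other equation. This is the special regressor of Lewbel (2000). The conditional law of $(V_{B_s\setminus\{k\}},V_k-z_k)$ is free of $z_k$, and the recorded event is $\{V_k-z_k>-z_k\}$. Varying $z_k$ recovers that law, so Theorems 1–4 apply as if the liability were observed.

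## Supplementary Material

Except where both arms are mentioned, we fix $t$ and omit it. Constants $K$ may change from line to line.

### S1 Preliminaries and proof of Lemma 1

We use two published results. Hats denote Fourier transforms.

**Fact A** (Rudin, 1991, Theorem 9.3). If $G\in L^\infty(\mathbb R^m)$, $\psi\in L^1(\mathbb R^m)$ and $\psi*G=0$, then the tempered distribution $\hat G$ is supported in $\{\hat\psi=0\}$.

**Fact B** (Hörmander, 1990, Theorem 3.1.15). Let $X\subseteq\mathbb R^m$ be open and let $\mathcal C$ be an open convex cone. Let $H$ be holomorphic on $\{\xi+\mathrm iy:\xi\in X,\ y\in\mathcal C,\ |y|<y_0\}$, with $|H|\le K|y|^{-N}$ for some $N$. If $H(\cdot+\mathrm iy)\to0$ as a distribution on $X$ when $y\to0$ in $\mathcal C$, then $H=0$.

Put $\lambda^\top=\mathbf 1^\top(I-L)^{-1}$. Since $(I-L)^{-1}=\sum_{m\ge0}L^m$,
$$\lambda_i\ge1,\qquad \sum_j\lambda_jL_{ji}=\lambda_i-1. \tag{S1}$$
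Hence any map whose partial derivatives are bounded by $L$ is a contraction in the norm $\sum_i\lambda_i|v_i|$. This applies to $f$ and to $\beta$. So $I-\beta$ is invertible, and $v\mapsto v-f(v)$ is a bi-Lipschitz bijection of $\mathbb R^k$ with a $C^k$ inverse $\Psi$. Write
$$r(v)=v-g(v)=(I-\beta)^{-1}\{v-f(v)\}.$$
Then $\Phi=r^{-1}$, $\Phi(u)=\Psi\{(I-\beta)u\}$, and $\nabla\Phi(r(v))=R(v)$.

Since $\Phi$ is Lipschitz, a fixed translation of $u$ changes $e^{-\kappa\Phi_i(u)}$ by at most a constant factor. We use this repeatedly. Nothing in this section uses the zero diagonal of $L$.

**Lemma S1.** *Let $h:\mathbb R^k\to\mathbb R$ be $C^1$ with bounded gradient, and suppose $|\partial_ih(v)-\ell_i|\le Ke^{-\kappa v_i}$ for constants $\ell_i$ and all $i$. Then, after decreasing $\kappa$ if necessary,*
$$|\Delta_i^\tau(h\circ\Phi)(u)-\ell_i\tau|\le K_\tau e^{-\kappa\Phi_i(u)}. \tag{S2}$$
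*Hence $h\circ\Phi(\cdot+w)-h\circ\Phi$ is settled for each $w$. So is $F\circ\Phi_B$ for each $F\in C_c^\infty(\mathbb R^B)$.*

*Proof.* Because the gradients are bounded, we may take a common $\kappa$ for $h$ and $f$. Let $v=\Phi(u)$. Then
$$r(v+\tau e_i)=u+\tau e_i-\{g(v+\tau e_i)-g(v)\},$$
and the term in braces has norm at most $K_\tau e^{-\kappa v_i}$ by Condition 2. Applying the Lipschitz map $\Phi$ gives
$$|\Phi(u+\tau e_i)-v-\tau e_i|\le K_\tau e^{-\kappa v_i}.$$
Also $|h(v+\tau e_i)-h(v)-\ell_i\tau|\le K_\tau e^{-\kappa v_i}$. Since $h$ is Lipschitz, (S2) follows.

The first function in the last claim is bounded because $h\circ\Phi$ is Lipschitz, and $\ell_i\tau$ cancels from its differences. For the second, take $h(v)=F(v_B)$, for which all $\ell_i$ are zero. ∎

**Proof of Lemma 1.** For sufficiency, expand $\prod_i(\mathrm{Id}+\Delta_i^{x_i})$ to get
$$W(u+x)=\sum_A\Delta_A^xW(u).$$
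The term indexed by $A$ is a bounded continuous function of $x_A$, and it vanishes unless $A\in\mathcal K(W)$. Each term therefore integrates to zero against $\sigma$.

For necessity, it suffices to show that $\sigma_J=0$ for each maximal $J\in\mathcal K(W)$.

*Step 1: Differencing.* Choose $\tau$ with $G=\Delta_J^\tau W\not\equiv0$. By maximality, $G$ depends only on $u_J$, and we regard it as a function on $\mathbb R^J$. It satisfies
$$\int G(u_J+x)\,\sigma_J(dx)=0\quad\text{for all }u_J. \tag{S3}$$
If $J=\emptyset$, then $G$ is a nonzero constant and we are done. Otherwise, for each $i\in J$, $G$ is a signed sum of translates of $\Delta_i^{\tau_i}W$. As $G$ is also bounded,
$$|G(r(v)_J)|\le K\exp\big(-\kappa\max_{i\in J}v_i^+\big)\quad\text{for all }v\in\mathbb R^k. \tag{S4}$$

*Step 2: Decay away from a cone.* We first show that every $x\in\mathbb R^J$ equals $r(v_J,0)_J$ for some $v_J$. The map $f^J(v)=f(v_J,0)+\beta\cdot(0,v_{J^c})$ has partial derivatives bounded by $L$. Therefore
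$$v\mapsto(I-\beta)^{-1}\{v-f^J(v)\}=v-g(v_J,0)$$
is onto $\mathbb R^k$. Its $J$-components are $r(v_J,0)_J$, which proves the claim.

Next choose $\gamma\in\mathbb R^k$ with $\gamma_J=\lambda_J$ and
$$|\gamma_l|\le\lambda_l,\qquad\gamma_l=\sum_j\gamma_j\beta_{jl}\qquad(l\notin J).$$
Such a $\gamma$ exists by Brouwer's theorem, because (S1) shows that the right side maps this box into itself. The vector $(I-\beta)^\top\gamma$ vanishes outside $J$. Let $\zeta$ be its $J$-part, so that
$$\zeta^\top r(v)_J=\gamma^\top\{v-f(v)\}.$$
By (S1), the derivative of the right side in $v_i$, for $i\in J$, lies in $[1,2\lambda_i]$. In particular, $\zeta\ne0$.

Let $x=r(v_J,0)_J$. The mean value theorem gives $\zeta^\top x=\sum_{i\in J}c_iv_i$ with $c_i\in[1,2\lambda_i]$. Since $r$ is Lipschitz and $r(0)=0$, there is a constant $c\in(0,|\zeta|]$ with $c|x|\le\sum_{i\in J}|v_i|$. Hence
$$\zeta^\top x+c|x|\le\sum_{i\in J}(c_iv_i+|v_i|)\le K_1\max_{i\in J}v_i^+.$$
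Together with (S4), this gives
$$|G(x)|\le K\exp\{-\delta(\zeta^\top x+c|x|)\}\quad\text{for all }x\in\mathbb R^J,\ 0<\delta\le\kappa/K_1, \tag{S5}$$
with $K$ independent of $\delta$.

*Step 3: Fourier uniqueness.* Let $\mathcal C$ be the open convex cone of vectors $y=\delta y'$ with $\delta>0$ and $|y'-\zeta|<c/2$. In this representation, $\delta|\zeta|/2<|y|<3\delta|\zeta|/2$. For small $y\in\mathcal C$, (S5) gives
$$e^{y^\top x}|G(x)|\le Ke^{-\delta c|x|/2}.$$
Thus
$$H(\xi+\mathrm iy)=\int e^{-\mathrm i\xi^\top x}e^{y^\top x}G(x)\,dx$$
is holomorphic for such $y$ and bounded by $K|y|^{-|J|}$. As $y\to0$ in $\mathcal C$, $e^{y^\top x}G(x)\to G(x)$ boundedly. Hence $H(\cdot+\mathrm iy)\to\hat G$ as a tempered distribution.

Suppose $\sigma_J\ne0$. Let $\psi$ be the convolution of a Gaussian density with the reflection of $\sigma_J$. Then $\psi*G=0$ by (S3), and $\hat\psi$ has no zero on some ball $X$. By Fact A, $\hat G=0$ on $X$. Fact B and analytic continuation give $H\equiv0$. Hence $G\equiv0$, a contradiction. ∎

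**Lemma S2 (Automatic completeness).** *Let $h$ be as in Lemma S1. If $u\mapsto Eh(\Phi(u+\eta))$ is invariant under translation by $w$, then so is $h\circ\Phi$.*

*Proof.* Apply Lemma 1 to $W=h\circ\Phi(\cdot+w)-h\circ\Phi$, with $\sigma$ the law of $\eta$. Since $\sigma_\emptyset=1$, we have $\emptyset\notin\mathcal K(W)$, which means $W\equiv0$. ∎

### S2 Proofs of Theorems 1 and 2

Write $V^z=\Psi(a(z)+\varepsilon)$, and use tildes for a second structure. The law of $V^z$ is weakly continuous in $z$. So equivalence means that, in each arm, $V^z_{B_s}$ and $\tilde V^z_{B_s}$ have the same law for all $s$ and all $z$ in the support. We also use
$$\Psi(b+\tau e_l)=\Psi(b)+\tau e_l\qquad(l\notin\mathcal I). \tag{S6}$$
Under Assumption 2(b), the function $b\mapsto Eh(\Psi(b+\varepsilon))$ is real analytic for every Lipschitz $h$, being a Gaussian convolution of a Lipschitz function.

**Proof of Theorem 1.** Take two equivalent structures and fix $j$. The function $h=f_j-\tilde f_j$ satisfies the hypotheses of Lemma S1. Equivalence gives $EV^z_j=E\tilde V_j^z$. By Assumption 3, it also gives $E\tilde f_j(V^z)=E\tilde f_j(\tilde V^z)$. Taking means in the $j$th equation of each structure and subtracting,
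$$Eh(V^z)=\tilde a_j(z)-a_j(z). \tag{S7}$$

Let $\mu(b)=Eh(\Psi(b+\varepsilon))$. By (S6), $\mu$ depends only on $b_{\mathcal I}$. The right side of (S7) is free of $z_l$ for $l\neq j$. So, on the product of the ranges of the $a_l$, $\mu$ is free of $b_l$ for $l\ne j$. Under Assumption 2(a), that product is $\mathbb R^{\mathcal I}$. Under 2(b), the conclusion extends to all $b$ by analyticity.

Apply Lemma S2 with $w=\tau(I-\beta)^{-1}e_l$, for all $\tau$ and $l\neq j$. It shows that $h(\Psi(b))=\phi(b_j)$ for some function $\phi$. That is,
$$h(v)=\phi\{v_j-f_j(v)\}\quad\text{for all }v.$$
Neither $h$ nor $f_j$ depends on $v_j$, so $\phi$ is constant. Since $h(0)=0$, we get $h\equiv0$. Then (S7) gives $\tilde a_j=a_j$. ∎

**Lemma S3.** *A source measuring $B$ links $A$ if and only if $A\in\mathcal K(F\circ\Phi_B)$ for some $F\in C_c^\infty(\mathbb R^B)$.*

*Proof.* The case $A=\emptyset$ is trivial. Suppose $\partial_i\Phi_B(u^*)\ne0$ for all $i\in A$. By avoiding finitely many proper subspaces, choose $\tau$ such that $\sum_{i\in A'}\tau_i\partial_i\Phi_B(u^*)\ne0$ for every nonempty $A'\subseteq A$. After scaling $\tau$ down, all the points $\Phi_B(u^*+\sum_{i\in A'}\tau_ie_i)$ differ from $\Phi_B(u^*)$. Take $F$ equal to one at $\Phi_B(u^*)$ and zero at these other points. Then $\Delta_A^\tau(F\circ\Phi_B)(u^*)=(-1)^{|A|}$.

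Conversely, suppose $A$ is not linked. The finitely many closed sets $\{\partial_i\Phi_B=0\}$, $i\in A$, then cover $\mathbb R^k$, so the union of their interiors is dense. The mixed derivative $(\prod_{i\in A}\partial_i)(F\circ\Phi_B)$ vanishes on that union. It is continuous, so it vanishes everywhere. Integrating over boxes gives $\Delta_A^\tau(F\circ\Phi_B)\equiv0$. ∎

**Proof of Theorem 2.** By Theorem 1, we need only compare structures that share $(a,f)$. Fix a source measuring $B$. It cannot distinguish $Q$ from $\tilde Q$ exactly when $\Psi_B(b+\varepsilon)$ and $\Psi_B(b+\tilde\varepsilon)$ have the same law for every $b=a(z)$. By (S6), and by analyticity under Assumption 2(b), this is the same as equality for every $b\in\mathbb R^k$.

Let $\sigma$ be the difference between the two laws of $\eta$. The condition becomes
$$\int F(\Phi_B(u+x))\,\sigma(dx)=0\quad\text{for all }u\text{ and all }F\in C_c^\infty(\mathbb R^B).$$
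By Lemmas 1, S1 and S3, this holds if and only if $\sigma_A=0$ for every $A$ that the source links. Taking all sources and both arms proves the characterization and part 1.

For part 2, take a nonzero $\psi\in C_c^\infty$ supported in the ball. Obtain $\psi^*$ by differentiating $\psi$ once in each of the $2k$ directions $(I-\beta_t)e_i$. Its Fourier transform is a nonzero polynomial times $\hat\psi$, so $\psi^*\ne0$. It integrates to zero along every line in any of these directions.

Adding a small multiple of $\psi^*$ to the density of $Q$ therefore gives a different probability law. This law has the same marginals $\eta_A^t$ for all $A\ne[k]$ and both $t$, and in particular has mean zero. Under Assumption 2(b), write $Q=Q_1*N(0,\varsigma^2I/2)$ and perturb the positive continuous density of $Q_1$ instead. Gaussian convolution is injective and preserves the equality of marginals.

The new structure is equivalent to the old one. Its law of $V$ given $(T,Z)$ is different, because $\varepsilon=V-a(T,Z)-f(T,V)$. ∎

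### S3 Proof of Theorem 3

The difficulty is to find a single point at which all ancestors are active at once. The uncrossing step below is adapted from the standard proof of the transversal theorem of Rado (1942).

**Lemma S4.** *Let $\mathcal T_1,\dots,\mathcal T_m$ be connected sets of unit vectors in a Euclidean space, such that every selection $q_l\in\mathcal T_l$ is linearly independent. Suppose that*
$$\dim\mathrm{span}\bigcup_{l\in J}\mathcal T_l\ge|J|+1\quad\text{for all nonempty }J\subseteq[m]. \tag{S8}$$
*Then, for any finite set of nonzero vectors, some selection has a span containing none of them.*

*Proof.* Call a set *pure* if all its nonempty relatively open subsets have the same span. We first replace the $\mathcal T_l$, one at a time, by pure nonempty relatively open subsets $O_l$, while preserving (S8). Let $E_J$ denote the span of the current sets indexed by $J$.

To replace $\mathcal T_i$, call a nonempty $J$ with $i\notin J$ *tight* if $\dim E_J=|J|+1$. Suppose $J$ and $J'$ are tight and $E_J\cap E_{J'}\ne\{0\}$. Then
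$$\dim(E_J\cap E_{J'})\ge|J\cap J'|+1,$$
by (S8) if the sets meet and trivially otherwise. So $\dim E_{J\cup J'}\le|J\cup J'|+1$, and $J\cup J'$ is tight. It follows that the spans of distinct maximal tight sets meet only at zero.

By (S8), $\mathcal T_i$ is contained in none of these spans. It is connected and avoids zero, so it is not contained in their union. Among the nonempty relatively open subsets of $\mathcal T_i$ that avoid the union, choose $O_i$ with a span of least dimension. Then $O_i$ is pure.

The connected set $\mathcal T_i$ has more than one point, so it has no isolated point. Hence $O_i$ is infinite and spans at least two dimensions, which is (S8) for $\{i\}$. For $J\cup\{i\}$ with $J$ tight, (S8) holds because $O_i\not\subseteq E_J$. For any other nonempty $J$ not containing $i$, already $\dim E_J\ge|J|+2$. So the replacement preserves (S8).

After all replacements, fix $w\ne0$ and let $N_w$ be the set of selections in $\prod_lO_l$ whose span contains $w$. It is relatively closed, and on it $w=\sum_l\alpha_l(q)q_l$ with continuous coefficients.

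Suppose $N_w$ has nonempty interior. Choose an interior point $q$ at which the nonempty set $J=\{l:\alpha_l(q)\ne0\}$ has the largest cardinality. This set is then constant near $q$. Varying a single $q_i$, $i\in J$, shows that all points of $O_i$ near $q_i$ lie in $\mathrm{span}\{q_l:l\in J\}$. By purity, $\dim E_J=|J|$, contrary to (S8).

Thus each $N_w$ is nowhere dense, and finitely many such sets cannot cover $\prod_lO_l$. ∎

**Proof of Theorem 3.** Write $B=B_s$ and $D=\mathrm{cl}(B)$. Column $l$ of $\nabla r(v)$ is $q_l(v_l)=e_l-g'_{\cdot l}(v_l)$. These columns form a basis for every $v$. Column $i$ of $R(v)$ contains the coordinates of $e_i$ in that basis. Its $B$-part is therefore zero exactly when
$$e_i\in\mathrm{span}\{q_l(v_l):l\notin B\}. \tag{S9}$$

No arrow $\Rightarrow$ enters $D$ from outside. So the vectors $q_l$, $l\notin D$, lie in the coordinate subspace $\mathbb R^{D^c}$ and form a basis of it. Hence (S9) always holds for $i\notin D$, and every linked set is contained in $D$. The same fact shows that $\Phi_D$ depends only on $u_D$.

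Now project onto $\mathbb R^D$. For $l\in D\setminus B$, let $\mathcal T_l$ be the set of normalized projections of $q_l(x)$, $x\in\mathbb R$. These sets are connected, and every selection from them is linearly independent.

Let $J\subseteq D\setminus B$ be nonempty. Letting $x\to\infty$ shows that the span in (S8) contains $e_l$ for each $l\in J$. A directed path from $J$ to $B$ contains an arrow $l\Rightarrow j$ with $l\in J$ and $j\in D\setminus J$. The span thus also contains a vector with a nonzero $j$th coordinate, and (S8) holds.

Apply Lemma S4 to the vectors $e_i$, $i\in D$. It gives a point $v$ at which (S9) fails for all $i\in D$; when $D=B$, any $v$ will do. So $D$ and all its subsets are linked. Theorem 2 identifies the law of $\eta_D$, and hence that of $V_D$. This proves part 1.

For part 2, put $n_{\cdot i}(x)=f_{\cdot i}(x)-\beta_{\cdot i}x$, so that $g_{\cdot i}=(I-\beta)^{-1}n_{\cdot i}$. This function is nonzero exactly when $i$ has a nonlinear outgoing edge. In a topological order, it is supported on variables strictly later than $i$.

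If every $i\notin B$ has such an edge, following arrows $\Rightarrow$ from any variable must therefore lead to $B$. If some $i\notin B$ has none, then no arrow leaves $i$, and $i\notin D$. ∎

### S4 Proofs of Theorems 4–6

**Proof of Theorem 4.** Given $(a,f)$, each counterfactual is a known function of $(Z,\varepsilon)$. The nested ones are well defined, because fixing some coordinates leaves a contraction in the others. Part 1 follows from Theorem 2 and Assumption 1.

For part 2, put $D=\mathrm{cl}_t(B_s)$ and take $i\notin D$. Increasing $\eta_i^t$ by $\tau$ adds $\tau(e_i-\beta_{\cdot i})$ to $\varepsilon$. If we also add $\tau$ to every counterfactual copy of $M_i$, both sides of equation $j$ change by $\tau1(j=i)$, in either arm. All the defining equations still hold, so no counterfactual outcome changes. These outcomes are therefore functions of $(Z,\eta^t_D)$, whose law is identified by Theorems 2 and 3. ∎

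*The claim about cancellation.* Suppose the hypothesis of part 2 fails in the setting described after Theorem 4. Let $i$ be the last variable outside $D$, in a topological order, that has a nonlinear edge $i\to l$. Continue this edge along a directed path toward $Y$ until it first meets $D$, at $j$. The later edges on this path are linear with nonzero slopes.

Iterate $g_{\cdot i}=n_{\cdot i}+\beta g_{\cdot i}$, using $g_{j'i}\equiv0$ for all $j'\in D$. This writes $0\equiv g_{ji}$ as a sum over paths from $i$ to $j$ whose intermediate variables lie outside $D$. Each path contributes the nonlinear part of its first edge times the slopes of its other edges. The chosen path contributes a nonzero term, so other paths must cancel it exactly.

**Proof of Theorem 5.** Write $d_n(\theta)=\|\mathbb P_n\rho_\theta\|$, where $\rho_\theta(O)$ is the bracketed expression in the definition of $d_n$. It takes values in the Hilbert space $\mathcal H=\bigoplus_{s,t}L^2(N)$ and has norm at most 2.

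For all $\theta\in\Theta_0$, $\rho_\theta$ is the same function. It has mean zero and satisfies $E\|\rho_\theta\|^2\le1$, so $Ed_n(\theta)\le n^{-1/2}$. Changing one observation changes $d_n$ by at most $4/n$. McDiarmid's bounded differences inequality gives
$$P\{d_n(\theta)>n^{-1/2}+x\}\le e^{-nx^2/8},$$
which proves part 1.

Fixed points of contractions with a common modulus depend continuously on the map. So $V^z$ is jointly continuous in $(a,f,\varepsilon)$, and $\varphi_\theta$ is pointwise continuous in $\theta$. By dominated convergence, $\theta\mapsto\rho_\theta(O)$ is a bounded random element of the separable Banach space $C(\Theta,\mathcal H)$. The strong law in that space gives
$$\sup_\Theta|d_n-d|\to0\quad\text{almost surely},\qquad d(\theta)=\|E\rho_\theta\|.$$

The function $d$ is continuous. By uniqueness of characteristic functions, it vanishes exactly on $\Theta_0$. Compactness bounds it away from zero outside each neighborhood of $\Theta_0$, and part 2 follows.

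The level of the test follows from part 1. If $[k]$ is linked, $\Theta_0$ is a single point by Theorem 2. Product laws form a weakly closed set, so part 2 gives both remaining claims. ∎

**Proof of Theorem 6.** Rewrite (1) as $V=\bar a(Z)+g(V)+\eta$, where $\bar a=(I-\beta)^{-1}a$ is affine. The function $g$ satisfies Assumption 3 and depends only on $v_{\mathcal I}$.

For two equivalent structures, $h=g_j-\tilde g_j$ satisfies the hypotheses of Lemma S1 with all $\ell_i=0$. As in (S7), $Eh(V^z)$ equals the difference of the two functions $\bar a_j$, so it is affine in $z$. The map $z\mapsto a_{\mathcal I}(z)$ has an affine right inverse. By (S6), $u\mapsto Eh(\Phi(u+\eta))$ is therefore affine on $\mathbb R^k$.

Its $i$th slope is $E\,\Delta_i^1(h\circ\Phi)(u+\eta)$, for any $u$. Take $u=r(xe_i)$ and let $x\to\infty$. Then $\Phi_i(u+\eta)\ge x-K|\eta|\to\infty$, so the slope is zero by (S2) and bounded convergence. Lemma S2 shows that $h$ is constant, and $h(0)=0$.

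The two structures therefore share $g$ and $\bar a$, and hence $\Phi$ and the linked sets. The laws of $\Phi_{B_s}(u+\eta)$ and $\Phi_{B_s}(u+\tilde\eta)$ agree for $u=\bar a(z)$. They still agree after adding to $u$ any vector supported outside $\mathcal I$, since this only translates $\Phi$. By the rank assumption, such points fill $\mathbb R^k$. Lemmas 1, S1 and S3 now give part 1.

If $\Gamma=I$, the slope of $\bar a$ is $(I-\beta)^{-1}$. This identifies $\beta$, and then $a=(I-\beta)\bar a$ and $f(v)=\beta v+(I-\beta)g(v)$. ∎
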